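\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{Proving convergence of adaptive delayed feedback control\\ for fractional-order systems via a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence theorem of Yaghooti, Safavigerdini, Hajiloo and Salarieh for adaptive delayed feedback control of fractional-order systems. The theorem says that $x(t)-x(t-T)\to0$ when the parameters and the disturbance are bounded, the sliding dynamics are stable, and the switching gain is large enough. Our proof uses neither a Lyapunov function nor a Barbalat lemma. An elementary maximum principle traps the sliding variable under a ramp, so that it vanishes after a finite time. We first assume, as the original argument tacitly does, that the regressor is bounded along the motion. For a constant initial history, boundedness on bounded sets of states, uniformly in time, is enough, and the state then approaches a periodic function. The required gain depends on the initial data and the uncertainty bounds. A counterexample shows that it cannot be independent of the disturbance bound.
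\end{abstract}

\section{Introduction}\label{sec:intro}

Fractional-order (FO) systems retain a memory of their whole past, and this affects how feedback laws for them must be analyzed. Pyragas introduced delayed feedback, which seeks a periodic motion when only its period $T$ is known \cite{pyragas}. Gjurchinovski et al.\ applied it to chaotic FO systems \cite{gjur}. Kamal et al.\ used sliding modes for the finite-time stabilization of uncertain FO integrator chains \cite{kamal}. Yaghooti et al.\ combined delayed feedback with a sliding variable $S$ and FO adaptation laws \cite{source}. Their main result, Theorem~3 of \cite{source}, states that $x(t)-x(t-T)\to0$ if a switching gain $M$ is sufficiently large.

The argument in \cite{source} is the only one we know for this theorem, and it has two drawbacks. First, it is indirect. It builds a Lyapunov function $V$ from $S$ and all the estimation errors, and it uses an imported inequality for Caputo derivatives of quadratic forms and a chain of estimates to reach $D^\alpha V\le-\mu|S|$. Second, it concludes with a fractional Barbalat lemma that fails for sparse pulse trains; see Gallegos et al.\ \cite{gallegos} and Section~\ref{sec:example}. Shi and Zhou recently gave a complete proof of the FO Lyapunov theorem \cite{shi}, but that theorem does not apply here, because $-\mu|S|$ does not control the estimation errors.

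This article replaces the Lyapunov argument by one comparison. While $|S|$ stays under a ramp that descends to zero, the uncertainty is bounded independently of $M$. While the uncertainty obeys that bound, a large $M$ keeps $|S|$ under the ramp. Hence $S$ vanishes after a finite time, and what remains is linear. The only result quoted without proof is the classical decay estimate for the scalar Mittag-Leffler function.

As in \cite{source}, the parameters and the disturbance are bounded and the sliding dynamics are stable. The argument there also presupposes both a regressor that is bounded along the motion and a constant initial history. We need only one of the two, provided in the second case that the regressor is bounded on bounded sets of states, uniformly in time. Our threshold for $M$ depends on the initial data and on the uncertainty bounds.

The tools are known. The sign of a Caputo derivative at a maximum was studied by Luchko \cite{luchko} and Al-Refai \cite{alrefai}. Feng et al.\ obtained comparison principles for nonsmooth functions by mollification \cite{feng}, and Lemma~\ref{lem:max} is an elementary version of these. Lemma~\ref{lem:lin} is the input--output form of Matignon's criterion \cite{matignon}; see also Cong et al.\ \cite{cong}. Dominating a bounded uncertainty by a switching gain is the standard idea of sliding mode control. Our contribution is to close this argument for the adaptive delayed loop.

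Section~\ref{sec:prelim} proves the two lemmas, and Section~\ref{sec:problem} describes the system. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:example}, which the proof does not use, shows that $M$ must depend on the disturbance bound.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<\alpha<1$ and $T>0$, and all functions are measurable.

\begin{definition}
The fractional integral of a locally bounded function $h$ is
\[
I^\alpha h(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(s)\,ds .
\]
\end{definition}

\begin{definition}
We write $D^\alpha v=h$ if $h$ is locally bounded and $v=v(0)+I^\alpha h$ for $t\ge0$.
\end{definition}

Such a $v$ is continuous. Since $I^\alpha I^{1-\alpha}=I^{1-\alpha}I^\alpha$ is ordinary integration, $h$ is determined almost everywhere, and for locally Lipschitz $v$ it is Caputo's derivative $I^{1-\alpha}v'$. If $h$ is bounded and has bounded support, then $I^\alpha h$ and $I^{1-\alpha}h$ are bounded and tend to zero. In particular, $D^\alpha v$ is bounded when $v$ is Lipschitz and eventually constant.

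\medskip
\noindent\textit{Notation.} We write $|\cdot|$ for the Euclidean and operator norms, $*$ for convolution over $[0,t]$, and $\tilde v(t)=v(t-T)$. If $v$ is defined on $[-T,\infty)$ and $D^\alpha v=h$, a change of variables gives
\begin{equation}\label{eq:shift}
\tilde v(t)=v\bigl(\min\{t-T,0\}\bigr)+I^\alpha\bigl(\mathbf 1_{[T,\infty)}\tilde h\bigr)(t),\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{lem:max}
Let $D^\alpha v=h$ on $[0,\tau]$ and $v(0)\le0$. If $h\le0$ almost everywhere on $\{v>0\}$, then $v\le0$ on $[0,\tau]$.
\end{lemma}

\begin{proof}
Put $v=v(0)$ and $h=0$ for $t<0$, and let $v_\delta(t)$ and $h_\delta(t)$ be their means over $[t-\delta,t]$. Then $v_\delta$ is $C^1$, $h_\delta$ is continuous, and $v_\delta=v(0)+I^\alpha h_\delta$. Thus $h_\delta=I^{1-\alpha}v_\delta'$.

Suppose that $\max v>0$, and let $t$ maximize $v_\delta$ on $[0,\tau]$. For small $\delta$, uniform continuity gives $v>0$ on $[t-\delta,t]$, so $h_\delta(t)\le0<v_\delta(t)$. But integration by parts gives
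\[
\Gamma(1-\alpha)h_\delta(t)=\frac{v_\delta(t)-v(0)}{t^\alpha}
+\alpha\int_0^t\frac{v_\delta(t)-v_\delta(s)}{(t-s)^{1+\alpha}}\,ds>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lin}
Suppose that every eigenvalue $\lambda$ of a matrix $A$ is nonzero and satisfies $|\arg\lambda|>\alpha\pi/2$. Then there is a matrix function $K\in L^1(0,\infty)$ such that, for continuous $z$ and $q$ on any interval $[0,\tau]$,
\[
z-AI^\alpha z=q\quad\Longleftrightarrow\quad z=q+K*q .
\]
\end{lemma}

\begin{proof}
The $j$th power of $AI^\alpha$ has norm at most $|A|^j\tau^{j\alpha}/\Gamma(j\alpha+1)$. So the Neumann series converges and gives the equivalence, with
\[
K(t)=t^{\alpha-1}AE(t^\alpha A),\qquad E(\zeta)=\sum_{j\ge0}\frac{\zeta^j}{\Gamma(j\alpha+\alpha)} .
\]
The Mittag-Leffler function $E=E_{\alpha,\alpha}$ is $O(|\zeta|^{-2})$ as $\zeta\to\infty$, uniformly in each sector $|\arg\zeta|\ge\varphi>\alpha\pi/2$ \cite[Theorem~1.4]{podlubny}. Cauchy's formula $E(t^\alpha A)=\frac1{2\pi i}\oint E(t^\alpha\lambda)(\lambda-A)^{-1}d\lambda$, on fixed small circles around the eigenvalues, therefore gives $K(t)=O(t^{-1-\alpha})$ at infinity. Near zero, $K(t)=O(t^{\alpha-1})$.
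\end{proof}

\section{Problem Statement}\label{sec:problem}

The plant studied in \cite{source} is
\begin{equation}\label{eq:plant}
\begin{cases}
D^\alpha x_i=x_{i+1},\qquad 1\le i<n,\\
D^\alpha x_n=f(t,x)+F^\top(t,x)\theta+d(t)+g(t,x)u(t).
\end{cases}
\end{equation}
Here $f$ and $g\ne0$ are continuous, and the regressor $F$ takes values in $\mathbb R^m$. The unknown vector $\theta$ is bounded and may vary in time, and $|d|\le k$. Along a motion we abbreviate $F(t,x(t))$ to $F$, so that $\tilde F=F(t-T,x(t-T))$, and likewise for $f$ and $g$.

The controller is switched on at a time $t_0\ge0$. The \emph{initial data} are the initial estimates and the motion and input up to $t_0$. They include a \emph{history} on $[-T,0]$, where $x$ is Lipschitz and $u$ and the estimate $\hat\theta$ are bounded. We call the history \emph{constant} if $x$ is constant there.

The objective, condition (14) of \cite{source}, is that the error $e=x-\tilde x$ satisfy
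\begin{equation}\label{eq:goal}
\lim_{t\to\infty}e(t)=0 .
\end{equation}

\section{Stability Analysis of the Control Scheme}\label{sec:main}

As in \cite{source}, choose $\eta_1,\dots,\eta_n>0$ so that all roots of $\lambda^n+\sum_i\eta_i\lambda^{i-1}$ satisfy $|\arg\lambda|>\alpha\pi/2$. Then Lemma~\ref{lem:lin} applies to the companion matrix defined by $Az=(z_2,\dots,z_n,-\eta^\top z)^\top$. Fix positive gains $\mu,\gamma_1,\dots,\gamma_m,\gamma_k$. With the three parts of the input added together, the scheme (15)--(21) of \cite{source} reads
\begin{gather}
S=e_n+I^\alpha(\eta^\top e),\label{eq:S}\\
gu=\tilde g\tilde u-\eta^\top e-(f-\tilde f)-\bigl(F^\top\hat\theta-\tilde F^\top\hat\theta(t-T)\bigr)-(M+\mu+2\hat k)\sgn S,\qquad t>t_0,\label{eq:u}\\
D^\alpha\hat\theta_i=\gamma_iS\,(F_i-\tilde F_i),\qquad D^\alpha\hat k=2\gamma_k|S| .\label{eq:adapt}
\end{gather}
Where $S=0$, we let $\sgn S$ take any values in $[-1,1]$. This covers Filippov solutions as well as the convention $\sgn0=0$. As in \cite{source}, the existence of solutions is presupposed. Uniqueness is not needed.

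\begin{theorem}\label{thm:main}
Apply \eqref{eq:S}--\eqref{eq:adapt} to the plant \eqref{eq:plant}, with fixed initial data and fixed bounds on $\theta$ and $d$.
\begin{enumerate}
\item[(i)] For every $\Phi>0$ there is an $M_0$ with the following property. If $M\ge M_0$, every solution along which $|F|\le\Phi$ has $S(t)=0$ for $t\ge t_0+1$ and satisfies \eqref{eq:goal}.
\item[(ii)] Suppose that the history is constant and that $F$ is bounded on bounded sets of states, uniformly in $t$. Then there is an $M_0$ such that, for $M\ge M_0$, the same conclusions hold for every solution. Moreover, $x(t)-x^\circ(t)\to0$ for some continuous $T$-periodic function $x^\circ$.
\end{enumerate}
\end{theorem}

\begin{remark}
The argument of \cite{source} relies on both a bounded regressor and a constant history. After its equation (32), it infers that $\tilde F^\top(\theta-\tilde\theta)$ is bounded from the boundedness of $\theta$, which presupposes a bound $\Phi$. Its equation (11) commutes $D^\alpha$ with the delay. For $t>T$, the term neglected there is a multiple of $\int_0^T(t-s)^{-\alpha}\tilde x'(s)\,ds$. Expansion in powers of $1/t$ shows that this vanishes identically only if all moments of $\tilde x'$ on $[0,T]$ vanish, that is, only for a constant history. Conversely, \cite{source} assumes that $x$ and $S$ are $C^1$ and that the plant is periodic and chaotic. We use none of these assumptions.
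\end{remark}

\begin{proof}[Proof of (i)]
\emph{Step 1: the closed loop.} Put $P=f+F^\top\hat\theta+gu$. Put $\Delta=F^\top(\theta-\hat\theta)+d$ for $t\ge0$ and $\Delta=0$ for $t<0$. The plant gives $D^\alpha x_n=P+\Delta$, and \eqref{eq:u} says that $P-\tilde P+\eta^\top e=-(M+\mu+2\hat k)\sgn S$. Hence, by \eqref{eq:shift},
\begin{equation}\label{eq:loop}
D^\alpha S=\Delta-\tilde\Delta+r-(M+\mu+2\hat k)\sgn S,\qquad t>t_0,
\end{equation}
where $r=\mathbf 1_{[0,T)}\tilde P-D^\alpha\bigl[x_n(\min\{t-T,0\})\bigr]$ is bounded and depends only on the history.

\emph{Step 2: the ramp.} Let $b$ equal $B=\max_{[0,t_0]}|S|$ on $[0,t_0]$, decrease linearly to zero on $[t_0,t_0+1]$, and vanish afterwards. With $\gamma=\max\{\gamma_1,\dots,\gamma_m\}$, set
\begin{gather*}
R=1+2\gamma\Phi\sup I^\alpha b,\qquad W=k+\Phi\bigl(\sup|\theta-\hat\theta(0)|+R\bigr),\\
M_0=2W+\sup|r|+\sup|D^\alpha b|+2|\hat k(0)| .
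\end{gather*}
Let $M\ge M_0$, and consider an interval $[0,\tau]$ on which $|\hat\theta-\hat\theta(0)|\le R$. On it $|\Delta-\tilde\Delta|\le2W$, and $\hat k\ge\hat k(0)$ by \eqref{eq:adapt}. Wherever $\pm S>b$, we have $t>t_0$ and $\sgn S=\pm1$, so \eqref{eq:loop} gives
\[
D^\alpha(\pm S-b)\le M_0-M\le0 .
\]
By Lemma~\ref{lem:max}, $|S|\le b$ on $[0,\tau]$. Then \eqref{eq:adapt} gives $|\hat\theta-\hat\theta(0)|\le2\gamma\Phi I^\alpha b\le R-1$ there. So the continuous function $|\hat\theta-\hat\theta(0)|$ never reaches $R$, and $|S|\le b$ at all times. In particular, $S(t)=0$ for $t\ge t_0+1$.

\emph{Step 3: the error.} Let $p=e-AI^\alpha e$. Then $p_n=S$. For $i<n$ and $t\ge T$, \eqref{eq:shift} and \eqref{eq:plant} give $p_i=I^\alpha(\mathbf 1_{[0,T)}\tilde x_{i+1})$. Thus $p$ is continuous and tends to zero. By Lemma~\ref{lem:lin} and dominated convergence, $e=p+K*p\to0$.
\end{proof}

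\begin{proof}[Proof of (ii)]
Let $x_*=(\eta^\top x(0)/\eta_1,0,\dots,0)^\top$, $z=x-x_*$ and $q=z-AI^\alpha z$, with $q=z(0)$ for $t<0$. By \eqref{eq:plant}, $q_1,\dots,q_{n-1}$ are constant. Since $\eta^\top z=0$ on $[-T,0]$, we have
\begin{equation}\label{eq:tele}
q_n-\tilde q_n=S .
\end{equation}
If $|S|\le b$ on $[0,\tau]$, then telescoping \eqref{eq:tele} and applying Lemma~\ref{lem:lin} give, on that interval,
\[
|q|\le Q:=|z(0)|+B\Bigl(1+\frac{t_0+1}{T}\Bigr),\qquad |x|\le X:=|x_*|+(1+\|K\|_{L^1})Q .
\]
Let $\Phi$ bound $|F|$ for $|x|\le X+1$, and take $M_0$ from (i). On any interval $[0,\tau]$ where $|x|\le X+1$, Step~2 gives $|S|\le b$, and hence $|x|\le X$. So $|x|$ never reaches $X+1$, and (i) applies.

By \eqref{eq:tele}, $q$ then agrees for $t\ge t_0+1$ with a continuous $T$-periodic function $q^\circ$. The function $x^\circ(t)=x_*+q^\circ(t)+\int_0^\infty K(s)q^\circ(t-s)\,ds$ is continuous and $T$-periodic, and
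\[
|x(t)-x^\circ(t)|\le2Q\int_{t-t_0-1}^\infty|K(s)|\,ds\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~3 of \cite{source} asks for a sufficiently large $M$ and names no threshold. Its proof suggests a threshold independent of $k$, and Remark~3 there allows $M=0$ for constant $\theta$. Our threshold depends on the initial data and on the bounds for $F$, $\theta$ and $d$. The next section shows that those two stronger assertions are false.
\end{remark}

\section{Counterexample for a Fixed Gain}\label{sec:example}

The estimate $\hat k=\hat k(0)+2\gamma_kI^\alpha|S|$ relaxes towards $\hat k(0)$ while $S=0$. It therefore cannot learn the size of a disturbance that acts rarely.

\begin{proposition}\label{prop:counter}
Let $F$ be as in Theorem~\ref{thm:main}(ii), let the history be zero, and let $t_0=T$. For every $M\ge0$ there are a bounded, possibly discontinuous, disturbance $d$ and a solution of \eqref{eq:plant} and \eqref{eq:S}--\eqref{eq:adapt} such that $x=0$ up to time $t_0$, both $x$ and $S$ are $C^1$, and \eqref{eq:goal} fails.
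\end{proposition}

\begin{proof}
We prescribe the motion and then solve for $d$. Let $\beta(s)=\sin^2(\pi s/T)$ on $[0,T]$ and $\beta=0$ elsewhere. With $a_j=2^jT$, put
\[
y(t)=\sum_{j\ge1}(-1)^j\beta(t-a_j),\qquad q=(0,\dots,0,y)^\top,\qquad x=q+K*q .
\]
Then $x$ is bounded and $C^1$. By Lemma~\ref{lem:lin}, it satisfies the first $n-1$ equations of \eqref{eq:plant}, and $S=y-\tilde y$.

The function $J=I^\alpha(\beta+\tilde\beta)$ is $O((1+t)^{\alpha-1})$. Summing over the earlier pulses gives
\begin{equation}\label{eq:pulse}
I^\alpha|S|(t)=J(t-a_j)+O\bigl(j2^{-(1-\alpha)j}\bigr),\qquad a_j\le t\le a_{j+1}.
\end{equation}
So $I^\alpha|S|$ is bounded, and so are the estimates $\hat\theta$ and $\hat k$ defined by \eqref{eq:adapt}. The same computation shows that $D^\alpha y=I^{1-\alpha}y'$ is bounded.

Let $w=(M+\mu+2\hat k)\sgn S$, with $\sgn0=0$, and define
\[
\Delta(t)=D^\alpha y(t)+\sum_{0\le l\le t/T}w(t-lT),\qquad d=\Delta-F^\top(\theta-\hat\theta).
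\]
The sum is zero when $t$ is a multiple of $T$. Otherwise let $t\equiv s\pmod T$ with $0<s<T$. Apart from at most one bounded term, the nonzero terms form consecutive pairs, and by \eqref{eq:pulse}
\[
w(a_j+s)+w(a_j+T+s)=4\gamma_k(-1)^j\bigl(J(s)-J(s+T)\bigr)+O\bigl(j2^{-(1-\alpha)j}\bigr).
\]
These pairs have uniformly bounded partial sums, so $d$ is bounded. Define $u$ by the last equation of \eqref{eq:plant}. For $t>T$ we have $r=0$ and $\Delta-\tilde\Delta=D^\alpha S+w$. This is \eqref{eq:loop}, which is equivalent to \eqref{eq:u}.

Finally, $e_n=S+K_{nn}*S$. Fix $s\in(0,T/2)$ with $\int_0^s|K|\le1/2$. At time $a_j+s$ we have $|S|=\beta(s)$. The current pulse contributes at most $\beta(s)/2$ to the convolution, and the earlier pulses contribute $o(1)$ because $K\in L^1$. Hence $\liminf_j|e_n(a_j+s)|\ge\beta(s)/2>0$.
\end{proof}

\begin{remark}
In this example $S$ is uniformly continuous and $I^\alpha|S|$ is bounded, but $S$ does not tend to zero. This contradicts the Barbalat lemma quoted as Lemma~2 in \cite{source}. The use of sparse pulses against such lemmas is not new \cite{gallegos}. Proposition~\ref{prop:counter} shows that they occur in the closed loop itself.
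\end{remark}

\section{Conclusion}

For a sufficiently large switching gain and a regressor bounded along the motion, the convergence theorem of \cite{source} follows from comparing the sliding variable with a ramp and inverting one stable linear equation. For a constant history, boundedness of the regressor on bounded sets of states, uniformly in time, suffices, and the state approaches a periodic function. The gain has to depend on the disturbance bound. We have not estimated the distance between the periodic limit and an unstable orbit of the uncontrolled plant, and the objective \eqref{eq:goal} alone does not control that distance.

\end{document}
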